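# Telling phylogenies apart from one site: a Kakutani dichotomy in the large-tree limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phylogenetic mixture can be taken apart site by site when one alignment column reveals which component produced it. Mossel and Roch showed that this happens for large trees with independent random leaf labels. We determine exactly when it happens, assuming only that all transition probabilities are at least a constant $\alpha>0$.

Let $P$ and $Q$ be the leaf distributions of two such Markov models on arbitrary binary trees with the same leaves. We prove that the Kullback–Leibler divergence $D$ and the Bhattacharyya distance between $P$ and $Q$ agree up to a factor depending only on $\alpha$. Hence the best test from one site has total error between $\frac12e^{-D}$ and $e^{-cD}$. Two sequences of such models are asymptotically singular if $D\to\infty$, and mutually contiguous if $D$ stays bounded.

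For mixtures with a fixed, known number of components and weights bounded below, sites can be assigned to their components with vanishing error if and only if all pairwise divergences tend to infinity. The assignment rule can then be learned from polynomially many unlabeled sites, although our estimator is not computationally efficient.

## 1. Introduction

A Markov model of sequence evolution has two ingredients.

- *A tree.* Its $n$ leaves are the species under study.
- *A transition matrix on each edge.* A character state is drawn at the root and is passed through these matrices on its way to the leaves.

The vector of leaf states is called a *site*. Different parts of a genome have different histories and evolve at different speeds, so an alignment is often modeled as a sample from a mixture of several phylogenies. This leads to the following problem.

- *Site assignment.* Given one site drawn from a mixture, decide which component produced it.

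On a small tree this cannot be done reliably. Mossel and Roch [14] found that on large trees it often can, because a suitable statistic of a single site concentrates. They reconstructed mixtures on this basis. Their theorem requires the components to be sufficiently distinct, which they arrange by labeling the leaves of each tree independently at random. Components in real data are expected to resemble one another, and the extension to similar phylogenies is posed as an open problem in [14, Remark 2.3].

We give the necessary and sufficient meaning of "sufficiently distinct". If transition probabilities are bounded below, one site separates two phylogenies with high probability exactly when their relative entropy is large. Up to a constant factor, the relative entropy is also the exponent of the error probability. The topologies may be equal, similar or unrelated. We need no reversibility, no upper bound on branch lengths and no discretization.

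For general distributions, large relative entropy says little about testing, since it may come from an event of small probability. For product measures with bounded one-coordinate likelihood ratios it does govern testing, as in Kakutani's theorem [11]. Leaf distributions are far from product measures: the internal states are hidden, and deep ancestral states can influence all the leaves at once. Moreover, two models on different trees need not share any conditional independence. We show that the conclusion for product measures nevertheless holds.

### 1.1. Related work

Steel and Székely [18] proved that randomly labeled trees are at total variation distance $1-o(1)$ under symmetric substitution models. Mossel and Roch [14] extended this to general time-reversible (GTR) models, and treated rate variation on one topology in [15].

The closest earlier result for arbitrary pairs of trees is due to Roch and Sly [17]. They bound the testing error by an exponential in a combinatorial "blow-up" distance. Their bound concerns symmetric models with discretized branch lengths below the Kesten–Stigum threshold, and it relies on reconstructing ancestral states. Choo, Dagan, Daskalakis and Kandiros [4] bound the total variation distance between two-state models in terms of pairwise correlations, with factors polynomial in $n$. Garba, Nye, Lueg and Huckemann [6] show that the usual divergences induce the same infinitesimal geometry on tree space. Our comparison is global and uniform in $n$. The standard comparison of relative entropy with Hellinger distance [1] loses a factor of order $\log\max(P/Q)$, which here can be of order $n$.

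Identifiability of mixtures is a different question from site assignment. It can fail [13], and it holds generically for large classes of mixtures whose trees share some structure [16, 10]. Those results do not bound the assignment error.

Several of our tools adapt known ideas. The use of well-separated parts of a tree comes from [14, 17]. Lemma 3.8 is a tree version of the inequalities of Ottaviani and Hoffmann-Jørgensen for independent sums [8, 12]. Lemma 5.2 uses symmetrization by random signs, as in the theory of empirical processes. The proof of Theorem 1 ends with the standard tensor power argument.

## 2. Definitions and results

### 2.1. Basic definitions

**Phylogenies.** Unless stated otherwise, a tree is finite and rooted, and each vertex has at most two children. Its leaves are labeled by a set $X$ of size $n\ge2$. The *clade* $X_v$ is the set of leaves in the subtree at $v$.

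**Definition 2.1 (Positive phylogeny).** An *$\alpha$-positive phylogeny* consists of a rooted binary tree, a root distribution on $[r]$, and a stochastic $r\times r$ matrix on each edge with all entries at least $\alpha$. We identify it with the law of the leaf states $\sigma=(\sigma_a)_{a\in X}$ of the associated Markov chain.

In the GTR model of [14], an edge of length $w$ carries the matrix $e^{wG}$. Here $G$ is a reversible rate matrix with positive off-diagonal entries and second eigenvalue $-1$, and the chain is stationary. Suppose all edge lengths are at least $f$, and place the root at the midpoint of an edge. The result is an $\alpha$-positive phylogeny, where $\alpha$ is the least entry of $e^{fG/2}$. If $d$ is the tree metric and $z$ is a normalized eigenvector for the eigenvalue $-1$, then [14, Section 2.3]
$$\mathbb E[z(\sigma_a)z(\sigma_b)]=e^{-d(a,b)}.\tag{2.1}$$

The proof needs a larger class, which is closed under conditioning.

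**Definition 2.2 ($\kappa$-model).** Let $\kappa\ge2$. Give each vertex $v$ of a tree $T$ a finite state space, and draw $s=(s_v)$ with probability proportional to
$$\prod_v\varphi_v(s_v)\prod_{uv\in E(T)}\psi_{uv}(s_u,s_v),\qquad \varphi_v>0,\quad 1\le\psi_{uv}\le\kappa .$$
At each leaf $a$ observe a function $\sigma_a$ of $s_a$, with values in an alphabet in which every letter has probability at least $1/\kappa$. The law of $\sigma$ is a *$\kappa$-model on $T$*.

An $\alpha$-positive phylogeny is a $(1/\alpha)$-model: divide each transition matrix by $\alpha$ and discard root states of probability zero. Whenever two models are compared, they have the same leaves and the same alphabets.

**Divergences.** We write
$$B(P,Q)=-\log\sum_\sigma\sqrt{P(\sigma)Q(\sigma)},\qquad D(P\|Q)=\mathbb E_P\log\frac PQ,\qquad D_2(P\|Q)=\log\mathbb E_P\frac PQ ,$$
and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. The least possible sum of the two error probabilities in a test between $P$ and $Q$ is $1-\mathrm{TV}(P,Q)$.

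**Mixtures.** For a mixture $M=\sum_{\theta=1}^\Theta\nu_\theta P_\theta$ with $\Theta\ge2$ and positive weights, set
$$\underline\nu=\min_\theta\nu_\theta,\qquad D_{\min}=\min_{\theta\ne\theta'}D(P_\theta\|P_{\theta'}).$$
Let $\mathrm{err}(M)$ be the least probability of misassigning a site when all the weights and components are known.

**Some notation.** For $S\subseteq X$, $P_S$ is the law of $\sigma_S=(\sigma_a)_{a\in S}$, and
$$L_S=\log\frac{P_S(\sigma_S)}{Q_S(\sigma_S)}.$$
The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\kappa$, or on $\alpha$, unless we say otherwise.

### 2.2. Main results

**Theorem 1 (Equivalence of divergences).** *For every $\kappa$ there is a constant $C_*$ with the following property. If $P$ and $Q$ are $\kappa$-models on arbitrary trees $T$ and $T'$, then*
$$2B(P,Q)\le D(P\|Q)\le C_*\,B(P,Q).$$
*Consequently, for every number of sites $k\ge1$,*
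$$\tfrac12e^{-kD(P\|Q)}\le1-\mathrm{TV}(P^{\otimes k},Q^{\otimes k})\le e^{-kD(P\|Q)/C_*}.$$

Since $B$ is symmetric, $D(P\|Q)$ and $D(Q\|P)$ also agree up to a constant factor.

**Theorem 2 (Dichotomy).** *Fix $\kappa$ and $\alpha$.*

1. *Let $P_n,Q_n$ be $\kappa$-models on arbitrary trees. Let $k_n\ge1$ and $t_n=k_nD(P_n\|Q_n)$. The total variation distance between $P_n^{\otimes k_n}$ and $Q_n^{\otimes k_n}$ tends to $1$ if and only if $t_n\to\infty$, and to $0$ if and only if $t_n\to0$. The two sequences are mutually contiguous if and only if $t_n$ is bounded.*
2. *Consider Markov chains on $[r]$, with all transition probabilities at least $\alpha$, on two infinite rooted binary trees with the same countable set of leaves. Their leaf distributions are equivalent if $\sup_{S\text{ finite}}D(P_S\|Q_S)<\infty$, and mutually singular otherwise.*

The same criterion governs site assignment when the components are unknown.

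**Theorem 3 (Site assignment).** *There is $C=C(\alpha)$ such that every mixture $M$ of $\Theta\geq 2$ $\alpha$-positive phylogenies on $n$ leaves has the following properties.*

1. *We have $\frac12\underline\nu\,e^{-D_{\min}}\le\mathrm{err}(M)\le\Theta\, e^{-D_{\min}/C}$.*
2. *Let $M'=\sum_{\theta=1}^\Theta\nu'_\theta P'_\theta$ be any mixture of $\Theta$ $\alpha$-positive phylogenies, and put*
$$\zeta=2\Theta\,\mathrm{TV}(M,M')+2\Theta^2e^{-D_{\min}/C}.$$
*If $\zeta<\underline\nu$, then $\sum_\theta\|\nu_\theta P_\theta-\nu'_\theta P'_\theta\|_1\le\zeta$ after relabeling the components.*
3. *Let $0<\delta<\underline\nu$, and suppose $D_{\min}\ge C\log(1/\delta)$. There is an estimator that is given only $\alpha,\Theta,\delta$ and $\lceil C\Theta^3\delta^{-2}n\log(n/\delta)\rceil$ independent unlabeled sites, and that with probability at least $1-\delta$ returns a mixture $M'$ satisfying*
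$$\sum_\theta\|\nu_\theta P_\theta-\nu'_\theta P'_\theta\|_1\le\delta$$
*after relabeling. On that event, the optimal assignment rule for $M'$ misassigns a fresh site from $M$ with probability at most $2\delta$.*

By part (1), the separation assumed in part (3) is optimal up to the constant when $\delta\le\underline\nu^2/16$. It would be needed even if the components were known.

In the setting of [14] we obtain the following.

**Corollary 4 (GTR phylogenies).** *Fix a known rate matrix $G$, and consider phylogenies with edge lengths in $[f,g]$.*

1. *Fix $\rho,\gamma>0$. If two phylogenies have $m$ pairs of leaves with $d(a,b)\le\rho$ and $|d(a,b)-d'(a,b)|\ge\gamma$, then $D(P\|Q)\ge cm$, where $c=c(G,f,\rho,\gamma)$.*
2. *There is $C=C(G,f,g)$ such that, if $\Theta$ is known, $\underline\nu\ge1/n$ and $D_{\min}\ge C\log n$, then all the unrooted topologies in the mixture can be recovered from $n^C$ sites with probability at least $1-1/n$.*

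**Remark 2.1 (Similar phylogenies).** Such a phylogeny has at least $n/4$ pairs of leaves within distance $4g$ [14, Lemma 3.6]. Under independent random labelings, the expected number of these pairs that lie within distance $4g+1$ in the other tree is $O(1)$. So the setting of [14] corresponds to $D$ of order $n$. By Corollary 4(1), any diverging number of discrepant short pairs already suffices for site assignment, and a large multiple of $\log n$ suffices for reconstruction. Theorem 1 also covers differences that no short pair detects.

**Remark 2.2 (Computation).** For $\alpha$-positive phylogenies, $|L_X|\le Cn$ and both likelihoods can be computed by dynamic programming. Thus $D(P\|Q)$ can be estimated to within $\varepsilon$ by simulation in time polynomial in $n$ and $1/\varepsilon$. In contrast, the estimator in Theorem 3(3) and Corollary 4(2) searches an exponentially large set. Unlike the algorithm of [14], it is not efficient.

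**Remark 2.3 (Positivity is needed).** Take the two-state symmetric model on a balanced tree, with pendant edges of length $1$ and internal edges of length $0$. Call its law $P$. Let $Q$ be the law after one edge at the root is given length $1$. Then $Q\ge P/2$, so $B(P,Q)\le\frac12\log2$. The two halves of the tree have opposite majorities with probability at least $c$ under $Q$ and at most $e^{-cn}$ under $P$. Hence $D(Q\|P)$ is of order $n$.

### 2.3. Proof overview

The content of Theorem 1 is the bound $D\le C_*B$. The class of $\kappa$-models is closed under tensor powers, so it is enough to prove $D\le C(1+B)$.

**A common tree.** Across any edge, a $\kappa$-model is within a bounded factor of the product of its two marginals. If $T=T'$, the log-likelihood ratio is therefore additive across each edge, up to a bounded error. We show that an almost additive function that is bounded in probability has exponential moments (Lemma 3.8). This handles small $B$. In general we cut the tree into $O(1+B)$ parts on which $B$ is small (Lemma 4.1).

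**Close models on different trees.** Now $Q$ need not factor across the edges of $T$. However, its failure to factor across an edge of $T$ is itself almost additive along $T'$. We apply Lemma 3.8 on $T'$ to vectors of such failures, with one coordinate for each vertex of $T$. This gives enough uniformity to cut $T$ at a random place, namely where the likelihood ratio first becomes large. The outcome is that small $B$ implies bounded $D$ (Lemma 5.1).

**Distant models on different trees.** Splicing two independent samples of $Q$ shows that either tree can still be cut into $O(1+B)$ parts on which $B$ is small (Lemma 5.2). We cut $T'$ and then $T$. Subadditivity of entropy combines the two decompositions at a cost equal to the sum of their sizes.

## 3. Main lemmas

### 3.1. Useful lemmas

**Lemma 3.1 (Standard facts).** *Let $P$ and $Q$ be positive distributions, with $B=B(P,Q)$ and $D=D(P\|Q)$.*

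1. *We have $2B\le D\le D_2(P\|Q)$. All three are additive over products, and none increases on passing to a marginal.*
2. *We have $\frac12e^{-2B}\le1-\mathrm{TV}(P,Q)\le e^{-B}$ and $\mathrm{TV}(P,Q)\le\sqrt{2B}$.*
3. *For every event $E$, $P(E)\le2Q(E)+4B$. For every $S$, $P(|L_S|>1)+Q(|L_S|>1)\le20B$.*
4. *For every function $F$, $\mathbb E_PF\le D+\log\mathbb E_Qe^F$. Also $\mathbb E_PL_S^+\le D+1$.*
5. *For every distribution $\mu$, $2B\le D(\mu\|P)+D(\mu\|Q)$.*

*Proof.* Parts (1), (2), (4) and (5) are standard consequences of the Jensen and Cauchy–Schwarz inequalities; the lower bound in (2) is the one used in [3]. For (3), note that $\sum(\sqrt P-\sqrt Q)^2\le2B$. This gives $\sqrt{P(E)}\le\sqrt{Q(E)}+\sqrt{2B}$. It also gives the second claim, since $(\sqrt x-\sqrt y)^2\ge(x+y)/10$ whenever $|\log(x/y)|>1$. ∎

**Lemma 3.2 (Product of marginals).** *Let $Q$ be a positive distribution on a product of two finite sets, with marginals $Q_1,Q_2$. For every product distribution $\mu_1\otimes\mu_2$,*
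$$B(Q,Q_1\otimes Q_2)\le3B(Q,\mu_1\otimes\mu_2).$$

*Proof.* Pointwise,
$$\sqrt{Q\mu_1\mu_2}=\big(\sqrt{QQ_1Q_2}\big)^{1/3}\Big(\frac{Q\mu_1}{Q_1}\Big)^{1/6}\Big(\frac{Q\mu_2}{Q_2}\Big)^{1/6}(\mu_1\mu_2)^{1/3}.$$
Each of the last three expressions in parentheses sums to $1$. Apply Hölder's inequality. ∎

### 3.2. Mixing

Put
$$\Delta=2\log\kappa,\qquad \eta_R=\Delta\Big(\frac{\kappa-1}{\kappa+1}\Big)^R.$$

**Lemma 3.3 (Mixing).** *Let $P$ be a $\kappa$-model on $T$, and let $u$ be the $R$th ancestor of $v$, where $R\ge0$. If $A\subseteq X_v$ and $A'\subseteq X\setminus X_u$, then pointwise*
$$\Big|\log\frac{P_{A\cup A'}}{P_AP_{A'}}\Big|\le\eta_R.$$

*Proof.* For a positive matrix $W$ define
$$\operatorname{diam}W=\max\log\frac{W(x,y)W(x',y')}{W(x,y')W(x',y)}.$$
Multiplication by positive diagonal matrices does not change this quantity. Birkhoff's contraction theorem [2] gives $\operatorname{diam}(WW')\le\operatorname{diam}(W)\tanh(\operatorname{diam}(W')/4)$.

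If $u$ is the root, there is nothing to prove. Otherwise, sum out all states except those at $v$ and at the parent of $u$. This gives
$$P(\sigma_A,\sigma_{A'})=\sum_{x,y}F_{\sigma_A}(x)\,W(x,y)\,F'_{\sigma_{A'}}(y),\qquad F,F'\ge0,$$
where $W$ is a product of $R+1$ matrices $\psi$ with positive diagonal matrices between them. Each $\psi$ has diameter at most $\Delta$, so $\operatorname{diam}W\le\eta_R$. Expanding both sides, we get
$$P(\sigma_A,\sigma_{A'})P(\tau_A,\tau_{A'})\le e^{\eta_R}P(\sigma_A,\tau_{A'})P(\tau_A,\sigma_{A'}),$$
and the reverse inequality with $e^{-\eta_R}$. Sum over $\tau$. ∎

The case $R=0$ says that, for every $S$ and $v$,
$$\kappa^{-2}\le\frac{P_S}{P_{S\cap X_v}P_{S\setminus X_v}}\le\kappa^2.\tag{3.1}$$
In particular $P$ is positive. Suppose that $\ell$ edges of $T$ are deleted, and let $U_0,\dots,U_\ell$ be the possibly empty leaf sets of the components. Applying (3.1) once for each edge, from the bottom up, gives
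$$\Big|\log\frac P{\prod_jP_{U_j}}\Big|\le\ell\Delta.\tag{3.2}$$

We regard a distribution on $\sigma_S$ as a distribution on $\sigma_X$ by giving the other leaves one-letter alphabets.

**Lemma 3.4 (Closure).** *Let $P$ be a $\kappa$-model on $T$, and let $A,A'\subseteq X$ be disjoint.*

1. *$P_A$ is a $\kappa$-model on $T$.*
2. *$P_{A'}(\cdot\mid\sigma_A)$ is a $\kappa^3$-model on $T$.*
3. *$P_A\otimes P_{A'}$ is a $\kappa^2$-model on $T$.*
4. *The product $\bigotimes_jP_{U_j}$ in (3.2) is a $\kappa$-model on $T$.*
5. *$P^{\otimes k}$ is a $\kappa$-model on a tree with leaf set $X\times[k]$.*

*Proof.* For (1), make the observations outside $A$ constant. For (2), restrict the state spaces at the leaves in $A$. By (3.1) for a one-leaf clade, every letter in $A'$ keeps probability at least $\kappa^{-3}$. For (3), use two independent copies of $s$, observing the first on $A$ and the second on $A'$.

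For (4), the marginal of $s$ on a connected set of vertices has the same functions $\psi$ and different functions $\varphi$. Use these on each component, and put $\psi=1$ on the deleted edges. For (5), join $k$ copies of $T$ by new vertices with one state each, and put $\psi=1$ on the new edges. ∎

### 3.3. Combinatorial properties

A *piece* of $T$ is a connected set of vertices. Its *leaf set* is its intersection with $X$. Given $P$ and $Q$, let $m_T(\varepsilon)$ be the largest number of disjoint pieces of $T$ whose leaf sets $S$ all satisfy $B(P_S,Q_S)>\varepsilon$.

**Lemma 3.5 (Cutting).** *One can delete at most $2m_T(\varepsilon)$ edges of $T$ so that the leaf set $U$ of each component satisfies $|U|\le1$ or $B(P_U,Q_U)\le\varepsilon$.*

*Proof.* Choose a lowest vertex $v$ such that the remaining leaves in its subtree have $B>\varepsilon$. Delete the edge above $v$, if there is one. If $v$ has two remaining children, delete the edge to one of them as well. Each resulting component of the subtree is either a single leaf or has the same leaf set as the remaining subtree of a child of $v$. So it is of the required kind.

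Remove the subtree and repeat until no such $v$ exists. Each round removes a piece with $B>\varepsilon$, so there are at most $m_T(\varepsilon)$ rounds. ∎

**Lemma 3.6 (Sparsification).** *Let $R\ge0$. Among any $m$ disjoint pieces of $T$ there are $q\ge m/2^{R+1}$ pieces, with leaf sets $S_1,\dots,S_q$, such that every $\kappa$-model $P$ on $T$ satisfies*
$$\Big|\log\frac{P_{S_1\cup\dots\cup S_q}}{\prod_iP_{S_i}}\Big|\le q\eta_R.$$

*Proof.* Select a piece whose top vertex $v$ is as deep as possible. Let $u$ be the $R$th ancestor of $v$, or the root if there is no such ancestor. Remove from consideration all pieces that meet the subtree at $u$, and repeat.

A removed piece either has its top among the at most $2^{R+1}-1$ vertices of that subtree within $R$ levels of $u$, or contains $u$. So each round removes at most $2^{R+1}$ pieces. The leaves of the selected piece lie in $X_v$, and those of all later selections lie outside $X_u$. Use Lemma 3.3 to split off $S_1,S_2,\dots$ in turn. ∎

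### 3.4. Large-tree concentration

A *stopping family* on $T$ is a family of events $(M_v)$ such that $M_v$ is determined by $\sigma_{X_v}$, and $M_u\cap M_v=\varnothing$ whenever $u$ is a proper descendant of $v$. We write $N=\sum_v\mathbf 1_{M_v}$.

Our stopping families all arise in the same way. We specify a condition on $\sigma_{X_v}$ for each $v$. Then $M_v$ is the event that $v$ is *minimal* for the condition, meaning that it holds at $v$ and at no proper descendant. In this case $N\ge1$ exactly when the condition holds somewhere.

**Lemma 3.7 (Counting).** *Let $K\ge1$, and let $\mu$ be a distribution such that*
$$\mathbb E_\mu[FF']\le K\|F\|_{4/3}\|F'\|_{4/3}\tag{3.3}$$
*for every vertex $v$ of $T$ and all nonnegative $F=F(\sigma_{X_v})$ and $F'=F'(\sigma_{X\setminus X_v})$. Put $\lambda_0=(120K)^{-2}$. Every stopping family has the following properties under $\mu$.*

1. *If $\mathbb EN\le\lambda_0$, then $\mathbb EN^2\le2\,\mathbb EN$.*
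2. *If an event $E$ satisfies $\mu(E)<\lambda_0/16$ and $\mu(E\cap M_v)\ge\frac12\mu(M_v)$ for all $v$, then $\mathbb EN\le8\mu(E)$.*

*Proof.* For a set $V$ of vertices put $N_V=\sum_{v\in V}\mathbf 1_{M_v}$, and call $\mathbb EN_V$ its mass. We show by induction on $|V|$ that a set of mass $\lambda\le\lambda_0$ satisfies
$$\mathbb EN_V^2\le\lambda+120K\lambda^{3/2}\le2\lambda.\tag{3.4}$$
If $|V|\le1$, then $\mathbb EN_V^2=\lambda$. Otherwise we may assume that every vertex of $V$ has positive mass.

Let $u$ be a lowest vertex whose subtree contains more than half the mass of $V$. Split $V$ into four parts: $V_1$ and $V_2$ in the subtrees of the children of $u$, $V_3$ outside the subtree at $u$, and $V_4=V\cap\{u\}$. The first three have mass at most $\lambda/2$. By induction,
$$\sum_i\mathbb EN_{V_i}^2\le\lambda+120K\lambda^{3/2}/\sqrt2.$$

Of any two distinct parts, one of them, say $V_i$, lies in the subtree at a vertex $w$ that contains no vertex of the other part $V_j$. In the product $N_{V_i}N_{V_j}$, the vertices of $V_j$ that are ancestors of $w$ contribute nothing. The remaining terms of $N_{V_j}$ are determined by $\sigma_{X\setminus X_w}$. So (3.3) applies. The counts are integers, so $\|N_{V_i}\|_{4/3}\le(\mathbb EN_{V_i}^2)^{3/4}\le(2\lambda)^{3/4}$. The twelve cross terms therefore total at most $12K(2\lambda)^{3/2}\le34K\lambda^{3/2}$. Since $120/\sqrt2+34<120$, this proves (3.4), and hence (1).

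For (2), let $V$ be a single vertex or a set of mass at most $\lambda_0$, and let $\lambda$ be its mass. By Cauchy–Schwarz,
$$\lambda^2/4\le(\mathbb E[N_V\mathbf 1_E])^2\le2\lambda\,\mu(E).$$
Thus $\lambda\le8\mu(E)<\lambda_0/2$. Now add the vertices of $T$ to $V$ one at a time. At each step the mass is below $\lambda_0/2+\lambda_0/2$, and hence is at most $8\mu(E)$. ∎

By (3.1), a $\kappa$-model on $T$ satisfies (3.3) with $K=\kappa^2$.

**Definition 3.1 ($b$-additive).** Let $(Z_S)_{S\subseteq X}$ take values in a normed space, where $Z_S$ is a function of $\sigma_S$. The family is *$b$-additive on $T$* if $\|Z_S\|\le b$ whenever $|S|\le1$, and
$$\|Z_S-Z_{S\cap X_v}-Z_{S\setminus X_v}\|\le b\qquad\text{for all }S\text{ and }v.$$

**Lemma 3.8 (Exponential moments).** *For all $\kappa$ and $b>0$ there is $\varepsilon=\varepsilon(\kappa,b)>0$ with the following property. Let $P$ be a $\kappa$-model on $T$, and let $(Z_S)$ be $b$-additive on $T$. If $P(\|Z_S\|>b)\le\varepsilon$ for every $S$, then*
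$$\mathbb E_Pe^{8\|Z_S\|}\le2e^{24b}\qquad\text{for every }S.$$

*Proof.* Let $\Gamma=\max_S\mathbb E_Pe^{8\|Z_S\|}$, which is finite. Fix $S$, and let $M_v$ be the event that $v$ is minimal for the condition $\|Z_{S\cap X_v}\|>3b$. On $M_v$, minimality gives $\|Z_{S\cap X_v}\|\le7b$. Hence on $M_v$,
$$2b-\|Z_{S\setminus X_v}\|<\|Z_S\|\le8b+\|Z_{S\setminus X_v}\|.\tag{3.5}$$

Take $\varepsilon$ small. By (3.1), the conditional probability given $M_v$ that $\|Z_{S\setminus X_v}\|>b$ is at most $\kappa^2\varepsilon\le\frac12$. So the left side of (3.5) lets us apply Lemma 3.7(2) with $E=\{\|Z_S\|>b\}$. It gives $\sum_vP(M_v)\le8\varepsilon$.

If no $M_v$ occurs, then $\|Z_S\|\le3b$. By (3.1) and the right side of (3.5),
$$\mathbb E_Pe^{8\|Z_S\|}\le e^{24b}+\sum_v\kappa^2P(M_v)\,e^{64b}\,\Gamma\le e^{24b}+8\varepsilon\kappa^2e^{64b}\,\Gamma.$$
For small $\varepsilon$ the last term is at most $\Gamma/2$. Take the maximum over $S$. ∎

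The constants do not depend on the normed space. We will use the lemma with the maximum norm in a dimension that grows with $n$.

## 4. Models on a common tree

**Lemma 4.1 (Common tree).** *If $P$ and $Q$ are $\kappa$-models on the same tree $T$, then*
$$D_2(P\|Q)\le C\,(1+B(P,Q)).$$

*Proof.* Fix $U\subseteq X$. By (3.1), the family $Z_S=L_{S\cap U}$ is $2\Delta$-additive on $T$. Since $2\Delta>1$, Lemma 3.1(3) gives $P(|Z_S|>2\Delta)\le20B(P_U,Q_U)$. So by Lemma 3.8 there is $\varepsilon=\varepsilon(\kappa)$ such that
$$B(P_U,Q_U)\le\varepsilon\quad\Longrightarrow\quad D_2(P_U\|Q_U)\le C.$$
The same bound holds trivially when $|U|\le1$.

Let $m=m_T(\varepsilon)$, and delete $\ell\le2m$ edges as in Lemma 3.5. Since $D_2(P\|Q)=\log\sum P^2/Q$, (3.2) gives
$$D_2(P\|Q)\le3\ell\Delta+\sum_jD_2(P_{U_j}\|Q_{U_j})\le C(1+m).$$

It remains to bound $m$. Choose $R$ with $\eta_R\le\varepsilon/2$, and apply Lemma 3.6 to $m$ disjoint pieces with $B>\varepsilon$. That lemma holds for both $P$ and $Q$. With $S=\bigcup_iS_i$ we get
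$$B(P,Q)\ge B(P_S,Q_S)\ge\sum_{i=1}^qB(P_{S_i},Q_{S_i})-q\eta_R\ge\frac{q\varepsilon}2\ge\frac{m\varepsilon}{2^{R+2}}.\qquad∎$$

## 5. Models on different trees

In this section $P$ is a $\kappa$-model on $T$, $Q$ is a $\kappa$-model on $T'$, and $B=B(P,Q)$. Vertices $v$ and clades $X_v$ always refer to $T$.

### 5.1. Close models

**Lemma 5.1 (Bounded divergence).** *There is $\varepsilon_0=\varepsilon_0(\kappa)>0$ such that $B\le\varepsilon_0$ implies $D(P\|Q)\le C$.*

*Proof.* We decrease $\varepsilon_0$ finitely many times during the proof. The constants $C$ do not depend on it.

For disjoint $A,A'\subseteq X$ define
$$J(A,A')=\log\frac{Q_AQ_{A'}}{Q_{A\cup A'}}.$$
We use two properties of $J$. First, (3.1) for $P$ gives
$$|L_{A\cup A'}-L_A-L_{A'}-J(A,A')|\le\Delta\qquad\text{if }A\subseteq X_v\text{ and }A'\subseteq X\setminus X_v.\tag{5.1}$$
Second, apply (3.1) for $Q$ to each of the three factors in $J$. This shows that, for fixed $A$ and $A'$,
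$$S\mapsto J(S\cap A,S\cap A')\quad\text{is }3\Delta\text{-additive on }T'.\tag{5.2}$$

*Step 1: $Q$ satisfies (3.3) on $T$.* Fix $v$, and let $Z_S=J(S\cap X_v,S\setminus X_v)$. By (5.1) and Lemma 3.1(3),
$$Q(|Z_S|>\Delta+3)\le60B\qquad\text{for every }S.$$
Apply Lemma 3.8 to $Q$ on $T'$, with $b=3\Delta+3$. It gives $\mathbb E_Qe^{-3Z_X}\le C$.

The density of $Q$ with respect to $Q_{X_v}\otimes Q_{X\setminus X_v}$ is $e^{-Z_X}$. Its fourth moment under that product is $\mathbb E_Qe^{-3Z_X}$. Hölder's inequality now gives (3.3) with $K=K(\kappa)$. From here on, Lemma 3.7 is available on $T$ under both $P$ and $Q$.

*Step 2: a maximal inequality.* For $S\subseteq X$ let
$$E_S=\Big\{\max_v|L_{S\cap X_v}|>2\Big\}.$$
We claim that
$$P(E_S)+Q(E_S)\le CB.\tag{5.3}$$

Let $M_v$ be the event that $v$ is minimal for $L_{S\cap X_v}>2$. It is determined by $\sigma_{S\cap X_v}$, and
$$\mathbb E_P\big[e^{-(L_S-L_{S\cap X_v})}\,\big|\,\sigma_{S\cap X_v}\big]=1.$$
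By Markov's inequality, $P(L_S>1\mid M_v)\ge1-e^{-1}$. Lemmas 3.7(2) and 3.1(3) give
$$\sum_vP(M_v)\le160B.\tag{5.4}$$
The same argument under $Q$, with signs reversed, gives $Q(\min_vL_{S\cap X_v}<-2)\le160B$. Lemma 3.1(3) transfers each of these two probability bounds to the other measure. This proves (5.3).

*Step 3: interactions between siblings.* For each vertex $v$ with two children $v',v''$, consider $J(S\cap X_{v'},S\cap X_{v''})$. Let $Z_S$ be the vector of these quantities, with the maximum norm. By (5.2), it is $3\Delta$-additive on $T'$. By (5.1), $\|Z_S\|\le\Delta+6$ outside $E_S$. So (5.3) and Lemma 3.8 give
$$\mathbb E_Qe^{8J_*}\le C,\qquad\text{where }J_*=\max_v|J(X_{v'},X_{v''})|.\tag{5.5}$$

*Step 4: the effect of a clade on its complement.* Given $S$, $v$ and $\sigma_{S\cap X_v}$, put
$$\mu=Q_{S\setminus X_v},\qquad\mu'=Q_{S\setminus X_v}(\cdot\mid\sigma_{S\cap X_v}),\qquad Y_v(S)=D(\mu\|\mu').$$
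Then $\log(\mu/\mu')=J(S\cap X_v,S\setminus X_v)$, which we abbreviate to $J$ in this step. Thus $Y_v(S)$ is obtained from $J$ by averaging $\sigma_{X\setminus X_v}$ with respect to $Q_{X\setminus X_v}$. This averaging is linear and does not depend on $S$. So (5.2) shows that the vector $(Y_v(S))_v$ is $3\Delta$-additive on $T'$ in the maximum norm.

Both $\mu$ and $\mu'$ are $\kappa^3$-models on $T'$. By Lemmas 4.1 and 3.1(1),
$$Y_v(S)\le D_2(\mu\|\mu')\le C(1+B(\mu,\mu'))\le C(1+Y_v(S)).\tag{5.6}$$
Markov's inequality gives $\mu(J\le t)\le e^{t/2-B(\mu,\mu')}$. Hence there is $b=b(\kappa)\ge3\Delta$ such that
$$Y_v(S)>b\quad\Longrightarrow\quad\mu(J\le\Delta+5)\le\frac1{8\kappa^2}.$$

Let $M'_v$ be the event that $v$ is minimal for $Y_v(S)>b$. Fix a value of $\sigma_{S\cap X_v}$ in $M'_v$. Consider the set of values of $\sigma_{S\setminus X_v}$ for which
$$J\le\Delta+5\qquad\text{or}\qquad L_{S\setminus X_v}<-1.$$
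By Lemma 3.1(3), its probability under $P_{S\setminus X_v}$ is at most $1/(4\kappa^2)+24B\le1/(2\kappa^2)$. By (3.1), its conditional probability under $P$ is at most $\frac12$. Outside this set, (5.1) gives $L_S-L_{S\cap X_v}>4$, so $E_S$ occurs.

We have shown that $P(E_S\cap M'_v)\ge\frac12P(M'_v)$. By Lemma 3.7(2) and (5.3), $P(\max_vY_v(S)>b)\le CB$. By Lemma 3.1(3), a bound of the same form holds under $Q$. This is true for every $S$, so Lemma 3.8 gives
$$\mathbb E_Qe^{8Y_*}\le C,\qquad\text{where }Y_*=\max_vY_v(X).\tag{5.7}$$

*Step 5: conclusion.* Write $D=D(P\|Q)$ and $Y_v=Y_v(X)$. Let $M_v$ be the event that $v$ is minimal for $L_{X_v}>2$, and let $N=\sum_v\mathbf 1_{M_v}$. Since $Q(M_v)\le P(M_v)$, (5.4) and Lemma 3.7(1) give
$$\mathbb E_PN\le160B,\qquad\mathbb E_QN^2\le320B.\tag{5.8}$$

If $N=0$, then $L_X\le2$. Write $J_v=J(X_v,X\setminus X_v)$. By (5.1),
$$D\le2+\sum_v\mathbb E_P\Big[\mathbf 1_{M_v}\big(L_{X_v}+\Delta+L^+_{X\setminus X_v}+J_v^+\big)\Big].$$
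Each integrand is nonnegative. So in the $v$th term we may replace $P$ by $\kappa^2P_{X_v}\otimes P_{X\setminus X_v}$.

Fix $\sigma_{X_v}$ and integrate over the other leaves. By Lemma 3.1(4) and (5.6),
$$\mathbb E_{P_{X\setminus X_v}}L^+_{X\setminus X_v}\le D+1,$$
$$\mathbb E_{P_{X\setminus X_v}}J_v^+\le D+\log\big(1+e^{D_2(\mu\|\mu')}\big)\le D+C(1+Y_v).$$
With (5.8), this gives
$$D\le2+CB(1+D)+C\sum_v\mathbb E_P\big[\mathbf 1_{M_v}(L_{X_v}+Y_v)\big].\tag{5.9}$$

The $v$th integrand in (5.9) depends only on $\sigma_{X_v}$. We can therefore pass from $P$ to $Q$ by inserting the factor $e^{L_{X_v}}$. On $M_v$ we have $L_{X_v}\le4+\Delta+J_*$. This follows from minimality and (5.1) when $v$ has two children, and from $L_{X_v}\le\log\kappa$ when $v$ is a leaf. A vertex with one child is never minimal.

By Hölder's inequality, the sum in (5.9) is therefore at most
$$C\,\mathbb E_Q\big[Ne^{2J_*+Y_*}\big]\le C\,(\mathbb E_QN^2)^{1/2}(\mathbb E_Qe^{8J_*})^{1/4}(\mathbb E_Qe^{4Y_*})^{1/4}\le C,$$
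where we used (5.5), (5.7) and (5.8). Thus $D\le C+CBD$. Since $D$ is finite, the lemma follows once $C\varepsilon_0\le\frac12$. ∎

### 5.2. Counting the pieces

**Lemma 5.2 (Few discrepant pieces).** *For every $\varepsilon>0$ there is $C_\varepsilon=C_\varepsilon(\kappa)$ such that*
$$m_T(\varepsilon)\le C_\varepsilon(1+B).$$
*By symmetry, the same bound holds for $m_{T'}(\varepsilon)$.*

*Proof.* We may assume $m_T(\varepsilon)\ge1$. Put $\delta=(1-e^{-\varepsilon})/8$. Apply Lemma 3.6 to $m_T(\varepsilon)$ disjoint pieces with $B>\varepsilon$, with a constant $R$ chosen below. We obtain leaf sets $S_1,\dots,S_q$ with union $S$. It suffices to prove $q\le C_\varepsilon(1+B)$.

*Splitting $Q$ in two.* For $I\subseteq[q]$ let $A=\bigcup_{i\in I}S_i$ and $Q^I=Q_A\otimes Q_{S\setminus A}$. By Lemma 3.6,
$$B\Big(Q_S,\bigotimes_iP_{S_i}\Big)\le B+q\eta_R.$$
Lemma 3.2 then gives $B(Q_S,Q^I)\le3(B+q\eta_R)$. Both $Q_S$ and $Q^I$ are $\kappa^2$-models on $T'$. By Lemma 4.1,
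$$D_2(Q^I\|Q_S)\le C_1(1+B+q\eta_R)\qquad\text{for every }I,\tag{5.10}$$
where $C_1\ge1$ depends only on $\kappa$. Choose $R$ so that $C_1\eta_R\le\delta^2/16$.

*A test.* By Lemma 3.1(2), there are events $F_i$, determined by $\sigma_{S_i}$, with $P(F_i)-Q(F_i)\ge8\delta$. Put $\xi_i=\mathbf 1_{F_i}-Q(F_i)$, and define
$$E_+=\Big\{\sum_i\xi_i\ge4\delta q\Big\},\qquad E_-=\Big\{\sum_i\xi_i\le\delta q\Big\}.$$
Lemma 3.6 and Hoeffding's inequality [7] give
$$P(E_+^c)\le e^{q\eta_R-32\delta^2q}\le e^{-\delta^2q}.\tag{5.11}$$
Under $Q$, the sum $\sum_i\xi_i$ has mean zero and is at least $-q$. Markov's inequality gives $Q(E_-)\ge\delta/2$.

*Bounding $Q(E_+)$.* Let $I$ be a uniformly random subset of $[q]$, and define
$$E^I=\Big\{\sum_{i\in I}\xi_i-\sum_{i\notin I}\xi_i\ge\delta q/2\Big\}.$$
For each fixed $\sigma$, the left side is a sum with independent random signs and coefficients in $[-1,1]$. By Hoeffding's inequality,
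$$\mathbb E_I\,Q(E^I)\le e^{-\delta^2q/8}.\tag{5.12}$$

To sample from $Q^I$, draw $\sigma$ and $\tilde\sigma$ independently from $Q$. Use $\sigma$ on the blocks in $I$ and $\tilde\sigma$ on the others. Suppose that $\sigma\in E_+$ and $\tilde\sigma\in E_-$. Then
$$\sum_{i\in I}\xi_i(\sigma)-\sum_{i\notin I}\xi_i(\tilde\sigma)$$
is at most $q$, and its mean over $I$ is at least $3\delta q/2$. So it is at least $\delta q/2$ with probability at least $\delta$. Hence
$$\mathbb E_I\,Q^I(E^I)\ge\delta\,Q(E_+)Q(E_-)\ge\tfrac12\delta^2Q(E_+).\tag{5.13}$$

By Cauchy–Schwarz, $Q^I(E^I)^2\le e^{D_2(Q^I\|Q_S)}Q(E^I)$. Average this over $I$, and use (5.10), (5.12) and (5.13). We obtain
$$\tfrac14\delta^4Q(E_+)^2\le\exp\big(C_1(1+B)-\delta^2q/16\big).\tag{5.14}$$

Finally, Cauchy–Schwarz on $E_+$ and on its complement gives $e^{-B}\le\sqrt{Q(E_+)}+\sqrt{P(E_+^c)}$. By (5.11) and (5.14),
$$e^{-B}\le\frac3\delta\exp\Big(\frac{C_1(1+B)}4-\frac{\delta^2q}{64}\Big).$$
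Taking logarithms gives the bound on $q$. ∎

## 6. Proof of main theorems

**Proof of Theorem 1.** Let $B=B(P,Q)$, and let $\varepsilon_0$ be as in Lemma 5.1. Write $H(S)$ for the entropy of $\sigma_S$ under $P$. If $(U_j)$ is a partition of $S$ and $\mu_j$ is a positive distribution on $\sigma_{U_j}$, then
$$D\Big(P_S\,\Big\|\bigotimes_j\mu_j\Big)=\sum_jH(U_j)-H(S)+\sum_jD(P_{U_j}\|\mu_j).\tag{6.1}$$

*Cutting $T'$.* Apply Lemmas 3.5 and 5.2 to $T'$, with $\varepsilon=\varepsilon_0$. We delete $\ell\le C(1+B)$ edges and obtain leaf sets $U_j$. Each satisfies $D(P_{U_j}\|Q_{U_j})\le C$, either by Lemma 5.1 or because $|U_j|\le1$.

Let $\bar Q=\bigotimes_jQ_{U_j}$. By Lemma 3.4(4), it is a $\kappa$-model on $T'$. By (3.2), $|\log(Q/\bar Q)|\le\ell\Delta$. So $B(P,\bar Q)\le C(1+B)$, and (6.1) gives
$$D(P\|Q)\le\sum_jH(U_j)-H(X)+C(1+B).\tag{6.2}$$

*Cutting $T$.* Now apply the same lemmas to the tree $T$ and the pair $(P,\bar Q)$. We delete $\ell'\le C(1+B)$ edges and obtain leaf sets $V_i$ with $D(P_{V_i}\|\bar Q_{V_i})\le C$. The distribution $\bar Q_{V_i}$ is a product over the sets $V_i\cap U_j$. So (6.1) gives
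$$\sum_jH(V_i\cap U_j)-H(V_i)\le C\qquad\text{for each }i.$$
By subadditivity, $H(U_j)\le\sum_iH(V_i\cap U_j)$. By (3.2) for $P$, $\sum_iH(V_i)\le H(X)+\ell'\Delta$. Therefore
$$\sum_jH(U_j)\le\sum_i\big(H(V_i)+C\big)\le H(X)+C(1+B).$$
Together with (6.2), this proves $D(P\|Q)\le C(1+B)$ for every pair of $\kappa$-models.

*Removing the additive constant.* By Lemma 3.4(5), the last bound applies to $P^{\otimes k}$ and $Q^{\otimes k}$. It gives $kD(P\|Q)\le C(1+kB)$. Let $k\to\infty$. The remaining inequalities follow from Lemma 3.1(1) and (2). ∎

**Proof of Theorem 2.** The statements about total variation follow from Theorem 1 and Lemma 3.1(2).

If $t_n$ is bounded, then by Theorem 1 the relative entropies of the product measures are bounded in both directions. Contiguity follows from the general inequality $\mu(E)\log(1/\mu'(E))\le D(\mu\|\mu')+\log2$. If $t_n$ is unbounded, the total variation distance tends to $1$ along a subsequence, which rules out contiguity.

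For (2), exhaust the leaves by finite sets $S_n$. The marginals on $S_n$ are $(1/\alpha)$-models on the subtrees spanned by $S_n$ and the roots. If their divergences are unbounded, then $\mathrm{TV}(P,Q)=1$ by Theorem 1. Otherwise the divergences are bounded in both directions. The two likelihood-ratio martingales are then uniformly integrable, so the measures are equivalent. ∎

**Proof of Theorem 3.** (1) We have
$$\mathrm{err}(M)=\sum_\sigma\Big(M(\sigma)-\max_\theta\nu_\theta P_\theta(\sigma)\Big).$$
For $\theta<\theta'$ consider the overlap $\sum_\sigma\min(\nu_\theta P_\theta,\nu_{\theta'}P_{\theta'})$. The error is at least each overlap and at most their sum. By Theorem 1, some overlap is at least $\frac12\underline\nu e^{-D_{\min}}$. Since a minimum is at most a geometric mean, each overlap is at most $\sqrt{\nu_\theta\nu_{\theta'}}\,e^{-D_{\min}/C_*}$. Finally, $\sum_{\theta<\theta'}\sqrt{\nu_\theta\nu_{\theta'}}\le\Theta$.

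(2) For $\theta\ne\theta'$ and any $j$, Theorem 1 and Lemma 3.1(5) give
$$D_{\min}\le C_*B(P_\theta,P_{\theta'})\le\tfrac12C_*^2\big(B(P'_j,P_\theta)+B(P'_j,P_{\theta'})\big).$$
Let $h(j)$ be a value of $\theta$ that minimizes $B(P'_j,P_\theta)$. For every $\theta\ne h(j)$ we then have $B(P'_j,P_\theta)\ge D_{\min}/C_*^2$, and so $\sum_\sigma\min(P'_j,P_\theta)\le e^{-D_{\min}/C_*^2}$.

Put $W_\theta=\sum_{j:h(j)=\theta}\nu'_jP'_j$. Since $\nu_\theta P_\theta\le M'+(M-M')^+$, we have pointwise
$$(\nu_\theta P_\theta-W_\theta)^+\le(M-M')^++\sum_{j:h(j)\ne\theta}\min(P'_j,P_\theta).$$
Sum over $\sigma$ and $\theta$. The families $(\nu_\theta P_\theta)$ and $(W_\theta)$ both have total mass $1$, so
$$\sum_\theta\|\nu_\theta P_\theta-W_\theta\|_1\le2\Theta\,\mathrm{TV}(M,M')+2\Theta^2e^{-D_{\min}/C_*^2}.\tag{6.3}$$
If the right side is less than $\underline\nu$, then no $W_\theta$ vanishes. So $h$ is onto, and hence is a bijection.

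(3) Put $\delta'=\delta/(16\Theta)$. There are $e^{O(n\log n)}$ rooted binary topologies. Changing the root distribution and every row of every transition matrix by at most $t$ in total variation changes the leaf distribution by at most $2nt$. So the mixtures of $\Theta$ $\alpha$-positive phylogenies contain a $\delta'$-net $\mathcal N$ in total variation with $\log|\mathcal N|\le C\Theta n\log(n/\delta)$. Here we used $\Theta<1/\delta$.

Given $k$ samples, the minimum distance estimator of Yatracos [19] (see also [5, Chapter 6]) returns $M'\in\mathcal N$ such that, with probability at least $1-\delta$,
$$\mathrm{TV}(M,M')\le3\delta'+C\sqrt{\log(|\mathcal N|/\delta)/k}.$$
For the stated number of sites this is at most $\delta/(4\Theta)$. If $D_{\min}\ge5C_*^2\log(1/\delta)$, then the right side of (6.3) is at most $\delta$. This proves the first claim.

The joint laws of component and site under $M$ and $M'$ are now within $\delta/2$ in total variation. So the optimal rule for $M'$ has error at most $\mathrm{err}(M)+\delta\le2\delta$ under $M$. ∎

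**Proof of Corollary 4.** Constants in this proof depend on the parameters listed in the statement.

(1) The path joining each of the $m$ pairs has a bounded number of edges, so it meets a bounded number of the other paths. Hence at least $cm$ of the paths are vertex-disjoint. By (2.1), the two correlations of each pair differ by at least $e^{-\rho}(1-e^{-\gamma})$. By Lemma 3.1(2), each path is therefore a piece with $B>\varepsilon$, for a constant $\varepsilon>0$. Lemma 5.2 gives $m\le C(1+B(P,Q))$. If $m\ge1$, then $B(P,Q)>\varepsilon$, and so $m\le CB(P,Q)\le CD(P\|Q)$.

(2) By [14, Section 5.2], there is a constant $C_q$ such that the topology of a phylogeny with edge lengths in $[f,g]$ can be computed from estimates of all the numbers $e^{-d(a,b)}$ with error at most $n^{-C_q}$.

Apply Theorem 3(3) with $\delta=n^{-C'}$. Then $\|P_\theta-P'_\theta\|_1\le2\delta/\underline\nu\le2n\delta$ for every $\theta$. For large $C'$, (2.1) shows that the numbers $\mathbb E_{P'_\theta}[z(\sigma_a)z(\sigma_b)]$ are estimates of the required accuracy. ∎

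## 7. Concluding remarks

The proof never uses the number of hidden states or the invertibility of the transition matrices. Theorem 1 therefore also covers models with hidden rate classes that switch along the tree, provided the enlarged chain has transition probabilities bounded below.

Three questions remain open.

- Can the assignment rule of Theorem 3 be learned in polynomial time, for GTR phylogenies with edge lengths in $[f,g]$, whenever $D_{\min}\to\infty$?
- On a common tree, Lemma 4.1 and tensor powers give the stronger bound $D_2\le CB$. We do not know whether this holds on two different trees.
- Our constant $C_*$ grows quickly with $\kappa$. Remark 2.3 shows that it must tend to infinity, but we have not determined its true order.
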